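\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=0.75in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stm}[2]{\par\medskip\textbf{#1}: {\itshape #2}\par\medskip}

\title{On Phase Retrieval and the Pauli Problem for Asymmetric Planar Apertures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: We ask whether a smooth field on a planar aperture without a centre of symmetry is determined, up to a constant phase, by the modulus of its Fourier transform. In general it is not, even in the Pauli problem. We construct strictly convex real-analytic domains $\Omega$ without a centre of symmetry, and small non-constant analytic phases $\varphi$, such that $e^{i\varphi}\chi_\Omega$ and $e^{-i\varphi}\chi_\Omega$ have the same Fourier modulus. The answer is positive for apertures with corners that satisfy a triangulation condition, apart from an explicit trapezoidal family. The condition holds for convex apertures with straight or strictly curved sides, including at least one corner and one curved side, and for annular pupils with straight arms. Here uniqueness among smooth fields holds for every smooth field that does not vanish on the boundary. The reason is that the Fourier transform of such a field is a polynomial times an irreducible entire function, so that the operator construction of Novikov and Xu gives all of its ambiguities.

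\medskip
\noindent\textbf{Keywords}: phase retrieval, Pauli problem, wavefront sensing, irreducible entire functions, overdetermined problems

\noindent\textbf{AMS subject classification}: 42B10, 35R30, 32A15, 35N25

\section{Introduction}

For a compactly supported complex-valued function $u$ on $\R^2$, let
\begin{equation}
\hat u(p)=\frac1{(2\pi)^2}\int_{\R^2}e^{ipx}u(x)\,dx,\quad p\in\R^2 .
\end{equation}
The phase retrieval problem and the Pauli problem are as follows.

\stm{Problem 1}{Recover $u$ from $|\hat u|$.}
\stm{Problem 2}{Recover $u$ from the pair $|u|$, $|\hat u|$.}

The modulus $|\hat u|$ does not change when $u$ is replaced by one of the \emph{associated} functions
\begin{equation}\label{ass}
e^{i\alpha}u(x-y),\qquad e^{i\alpha}\overline{u(y-x)},\qquad \alpha\in\R,\ y\in\R^2 .
\end{equation}

Let $\chi_\Omega$ be the characteristic function of a known aperture $\Omega$. For $u=e^{i\varphi}\chi_\Omega$, Problem 2 is the problem of finding a wavefront $\varphi$ from one image of a point source. If $\Omega$ is centrally symmetric, then the second function in (\ref{ass}) gives a second solution. For this reason, wavefront sensors with asymmetric pupils are used; see \cite{Ma}, \cite{CAG}. It is not well understood which kind of asymmetry is needed; see \cite{ACM}.

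Novikov and Xu construct non-associated solutions of Problem 1 in the form
\begin{equation}\label{NX}
u=L\psi,\qquad v=L^*\psi ,
\end{equation}
where $L$ is a differential operator with constant coefficients \cite{NX1} or a finite difference operator \cite{NX2}. Theorem 2 of \cite{NX2} gives such pairs with $|u|=|v|$. They are supported on unions of disjoint translates of one set, and these unions need not be symmetric. Two questions arise. Is asymmetry sufficient for the simplest apertures, for example, convex ones? And for which apertures does uniqueness hold for all smooth wavefronts?

In the discrete case, almost every image is determined up to associated functions \cite{Ha}, and certain supports force uniqueness \cite{FBD}, \cite{Cr}. In the continuous case, uniqueness follows if the entire function $\hat u$ is irreducible; see, for example, \cite{BN}. However, this property is hard to check. Even for characteristic functions of convex bodies, finding geometric conditions for it is posed as Problem 3 in \cite{Bi}. Uniqueness is known for special classes, such as certain smooth functions on a square \cite{Kl} and characteristic functions of convex bodies; see \cite{Bi} and references therein. We know of no earlier uniqueness theorem for all smooth wavefronts on a pupil with curved sides.

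Our results are as follows.

First, asymmetry is not sufficient. Problem 2 has non-associated solutions $e^{\pm i\varphi}\chi_\Omega$ on certain asymmetric, strictly convex, real-analytic domains; see Theorem 4.

Second, corners change the answer. We consider smooth fields that do not vanish on the boundary, on apertures satisfying condition (T) of Section 2. For all such fields, $\hat u$ is irreducible up to a polynomial factor. Therefore, (\ref{NX}) with differential operators describes all compactly supported solutions of Problem 1; see Theorem 1. Among the apertures with a corner that satisfy (T), we find exactly those on which every such field is unique, among smooth fields, up to a constant phase; see Theorem 2. Under an additional condition on the convex hull, $\hat u$ itself is irreducible; see Theorem 3.

The proof of Theorem 1 carries over to the continuous case the use of Newton polygons for irreducibility \cite{FBD}, \cite{Ga}. It combines stationary phase with Bochner's tube argument, which is also the source of convexity in the theory of amoebas. Asymptotics of zeros of $\hat\chi_\Omega$ were used earlier for smooth convex bodies in \cite{Ko}, \cite{Bi}. The exclusion of polynomial factors by a corner goes back to \cite{BST}.

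The proof of Theorem 4 uses bifurcation for an overdetermined elliptic problem, as in \cite{Ru}, \cite{EFRS}. For related problems, conformal reduction to the disc is used in \cite{Wh}, \cite{CS}, and near coincidences of Bessel zeros at a large order of symmetry are used in \cite{CD}. We do not use the results of these works.

Section 3 contains the statements, and Section 4 contains the proofs.

\section{Preliminaries}

An \emph{aperture} is a bounded open set $\Omega\subset\R^2$ with the following properties. Its boundary consists of finitely many disjoint Jordan curves, with $\Omega$ on exactly one side of each. Finitely many \emph{corners}, possibly none, divide these curves into \emph{sides}, which are $C^\infty$ up to their ends. The two tangents at each corner are linearly independent. Each side is either straight or \emph{curved}, where curved means that the curvature is nowhere zero, including at the ends.

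A \emph{field} on $\Omega$ is a function $u=a\chi_\Omega$ with $a\in C^\infty(\R^2,\C)$. It is \emph{sharp} if $a\ne0$ everywhere on $\partial\Omega$.

We call $\Omega$ \emph{trapezoidal} if there is a direction $e$ such that each corner is an end of a straight side parallel to $e$, and no curved side, ends included, has a tangent parallel to $e$. In this case both supporting lines parallel to $e$ contain straight sides.

A unit vector $\omega$ is \emph{regular} if it is not normal to a side at a corner. The \emph{marked points} $x_j=x_j(\omega)$ are the corners and the \emph{tangency points}, that is, the points of curved sides at which $\omega$ is normal. They depend smoothly on regular $\omega$. We put $m_j=2$ for corners and $m_j=3/2$ for tangency points.

Integration by parts and stationary phase (see \cite{H1}, Section 7.7) give
\begin{equation}\label{sp}
\hat u(t\omega)\sim\sum_j e^{it\omega x_j}\sum_{n\ge0}c_{j,n}(\omega)\,t^{-m_j-n},\quad t\to+\infty,
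\end{equation}
locally uniformly in regular $\omega$. Each $c_{j,n}$ is a linear combination of derivatives of $a$ at $x_j$. If the terms with $n<N$ are kept, then the remainder is bounded by $Ct^{-N}$ times a $C^k$ norm of $a$ on a fixed bounded set, where $k=k(N)$. We also use the following properties.

At a tangency point, $|c_{j,0}|$ is a constant times $|a(x_j)|$ times the square root of the radius of curvature. Each $c_{j,n}$ stays bounded as $x_j$ runs over the side.

At a corner with unit tangents $e_1,e_2$, each $c_{j,n}(\omega)t^{-2-n}$ is a homogeneous rational function of $p=t\omega$, with poles only on $(e_1p)(e_2p)=0$. For $n=0$ it equals
\begin{equation}\label{corner}
\pm(2\pi)^{-2}\,\frac{\det(e_1,e_2)\,a(x_j)}{(e_1p)(e_2p)} .
\end{equation}

Fix a regular $\omega$. For $\eta\in\R^2$, let $J(\eta)$ be the set of marked points at which $m_j+\eta x_j$ is minimal. If the convex hull $\ch J(\eta)$ has interior points, then we call it a \emph{cell}. The cells are the projections of the lower faces of $\ch\{(x_j,m_j)\}\subset\R^3$. Thus they tile $\ch\{x_j\}$ edge to edge, unless the marked points are collinear.

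\stm{Condition (T)}{There is a regular $\omega$ such that:

(T1) the function $\omega x$ has exactly one maximum point and one minimum point on $\overline\Omega$, and at least one of them is a tangency point;

(T2) all cells are triangles, and there is a cell $\ch J(\eta_0)$ with $\#J(\eta_0)=3$.}

For an entire function $F$ on $\C^2$, we write $F^*(\zeta)=\overline{F(\bar\zeta)}$. We call $F$ \emph{irreducible} if its zero divisor is one irreducible analytic curve with multiplicity one. For a polynomial $P$, the operator $L=P(i\nabla)$ has symbol $P$, and $L^*$ has symbol $P^*$.

We use three classical facts.

(a) If $u$ is compactly supported and $\hat u/P$ is entire, then $\hat u/P=\hat\psi$ for a compactly supported distribution $\psi$; see \cite{H1}, Theorem 7.3.2.

(b) Let $f\in L^1(\R)$, and let $\ch\operatorname{supp}f$ have finite length $w>0$. Then $\hat f$ has $(w/2\pi+o(1))r$ zeros in $\{|\lambda|<r,\ \re\lambda>0\}$; see \cite{Le}, Lecture 17.

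(c) Let $F$ be entire of exponential type on $\C^2$ with $F(0)\neq0$, and let $D$ be a divisor with $0\le D\le\operatorname{div}F$. Its suitably normalized area measure $\nu$ satisfies $\nu\{|\xi|<r\}\le Cr^3$. By Lelong's theorem (see \cite{LG}, Chapter 3), $D$ is the divisor of an entire function $A$ such that
\begin{equation}\label{lelong}
\log|A(\zeta)|=\int\Big(-|\zeta-\xi|^{-2}+|\xi|^{-2}+2|\xi|^{-4}\re(\zeta\bar\xi)\Big)d\nu(\xi).
\end{equation}

\section{The main results}

We begin with a converse to construction (\ref{NX}).

\stm{Theorem 1}{Let $u$ be a sharp field on an aperture satisfying (T). Then:

(i) $\hat u=P\Psi$, where $P$ is a polynomial and $\Psi$ is an irreducible entire function;

(ii) a compactly supported distribution $v$ satisfies $|\hat v|=|\hat u|$ if and only if $v$ is associated to $L^*\psi$, where $u=L\psi$, $\psi$ is a compactly supported distribution, and $L$ is a differential operator whose symbol divides $P$.

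In particular, Problem 1 has at most $2^{\deg P}$ solutions up to association.}

Theorem 1 is proved in Sections 4.1 and 4.2. Condition (T) holds for two natural classes of apertures.

\stm{Proposition 1}{An aperture $\Omega$ satisfies (T) in each of the following cases.

(A) $\Omega$ is convex and has at least one corner and at least one curved side.

(B) All curved sides lie on circles centred at $0$, $\Omega\subset\{|x|<R\}$, and some side lies on $|x|=R$. In addition, $\Omega$ lies on one side of a chord of this circle whose ends are corners and which contains no other corner.}

Proposition 1 is proved in Section 4.3. Case (B) contains the usual telescope pupil, an annulus with straight arms removed. One takes the chord across the outer end of an arm.

\stm{Theorem 2}{Let $\Omega$ be an aperture that satisfies (T) and has a corner.

(i) Suppose that $\Omega$ is not trapezoidal. Let $u$ be a sharp field on $\Omega$, and let $v$ be a field on any aperture, with $|\hat v|=|\hat u|$. Then $v$ is associated to $u$.

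(ii) The implication
\begin{equation}\label{impl}
|\hat v|=|\hat u|\ \Longrightarrow\ v=e^{i\alpha}u\ \text{ for some }\alpha\in\R
\end{equation}
holds for all sharp fields $u$ and all fields $v$ on $\Omega$ if and only if $\Omega$ is neither centrally symmetric nor trapezoidal.}

Theorem 2 is proved in Section 4.4. When (\ref{impl}) holds, one image determines $e^{i\varphi}$ on $\Omega$, up to a constant factor, for every smooth wavefront $\varphi$. The modulus $|u|$ need not be known.

Under one more assumption, no regularity of $v$ is needed.

\stm{Theorem 3}{Let $\Omega$ satisfy (T). Suppose that $\ch\overline\Omega$ has a vertex, that is, a point with more than one supporting line. Suppose also that of any two parallel supporting lines, at least one touches $\overline\Omega$ at a single point. Then $\hat u$ is irreducible for every sharp field $u$ on $\Omega$. Hence every compactly supported distribution $v$ with $|\hat v|=|\hat u|$ is associated to $u$.}

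Theorem 3 is proved in Section 4.5. For $a\equiv1$ and apertures of class (A) without parallel straight sides, it gives conditions of the kind requested in Problem 3 of \cite{Bi}.

\medskip
\textit{Example 1: Theorems 2 and 3 apply, and (\ref{impl}) holds, for a disc with one cap removed, for the Reuleaux triangle, and for the pupil with one arm}
\begin{equation}
\Omega=\{r<|x|<R\}\setminus\{x_1\ge0,\ |x_2|\le d\},\quad 0<d<r<R .
\end{equation}
\textit{The same is true for an annulus with three thin arms at equal angles. The cap and the arms may be arbitrarily thin.}
\medskip

Without corners, asymmetry does not give uniqueness, even for small wavefronts and known constant modulus.

\stm{Theorem 4}{For each $\delta>0$, there are a domain $\Omega$ and a non-constant real-valued function $\varphi$, real-analytic on $\overline\Omega$, such that:

(i) $\partial\Omega$ is real-analytic, has positive curvature, and is $\delta$-close in $C^2$ to the unit circle;

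(ii) $\Omega$ is not centrally symmetric, and $|\varphi|<\delta$;

(iii) $u=e^{i\varphi}\chi_\Omega$ and $v=e^{-i\varphi}\chi_\Omega$ satisfy $|u|=|v|$ and $|\hat u|=|\hat v|$, and they are not associated.}

Theorem 4 is proved in Section 4.6.

\medskip
\textit{Remark 1: The pair in Theorem 4 has the form (\ref{NX}), where $L$ is a Helmholtz operator with a complex wave number. The requirement $|u|=\chi_\Omega$ becomes the overdetermined problem (\ref{od}) below. For $\beta=0$, this is Schiffer's problem.}

\medskip
\textit{Remark 2: We do not classify the apertures that violate (T); polygons are among them. On trapezoidal apertures, we give counterexamples for Problem 1 only, and we leave Problem 2 open. We make no claim on stability.}

\section{Proofs of Theorems 1 - 4 and Proposition 1}

\subsection{Two lemmas on entire functions}

The first lemma is a form of Bochner's tube theorem; compare \cite{H2}, Section 2.5.

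\stm{Lemma 1}{Let $v_1,v_2\in\R^2$ be linearly independent, and let $Q$ be a compact subset of the open triangle with vertices $0,v_1,v_2$. There is $C$ with the following property. If an entire function $B$ has no zeros at the points $x+isv_j$, where $x\in\R^2$, $|x|\le C$, $0\le s\le1$, $j=1,2$, then $B$ has no zeros on $iQ$.}

We may assume that $v_1,v_2$ is the standard basis. Write $z=y-ix$, so that $iz=x+iy$. For $0<\delta<1/2$ and real $c<1-\delta$, let
\[
M_c=\{z:\ z_1+z_2-\delta(z_1^2+z_2^2)=c,\quad y_1,y_2\ge0,\quad y_1+y_2\le1\}.
\]
On $M_c$ we have $y_1+y_2-\delta|y|^2+\delta|x|^2=c$. Hence $|x|\le C:=\delta^{-1/2}$ and $y_1+y_2<1$ on $M_c$, and $M_c$ is empty for $c<0$. In particular, $B(iz)\ne0$ on the boundary of $M_c$.

The set of $c$ for which $B(iz)$ has a zero on $M_c$ is closed in $(-\infty,1-\delta)$, by compactness. It is also open, by Hurwitz's theorem. Indeed, the conic containing $M_c$ is smooth, connected and unbounded, so it contains a boundary point of $M_c$, and $B(iz)$ does not vanish identically on it. Thus this set is empty. For small $\delta$, each point of $Q$ lies on some $M_c$. Lemma 1 is proved.

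\stm{Lemma 2}{Let $F$ and $D$ be as in (c). Let $\lambda_n(\zeta)\zeta$ be the points of $D$ on the line $\C\zeta$, counted with multiplicity.

(i) There are linear forms $\ell_r$ such that, for each unit vector $\theta$,
\[
\sum_{|\lambda_n(\theta)|<r}\lambda_n(\theta)^{-1}=\ell_r(\theta)+O(1),\quad r\to\infty .
\]

(ii) If uncountably many lines $\C\zeta$ meet $D$ in finite sets, then $D$ is the divisor of a polynomial.}

Take $A$ from (\ref{lelong}), and put $\ell_r(\zeta)=2\int_{|\xi|<2r}|\xi|^{-4}\zeta\bar\xi\,d\nu$. The norm of $\ell_r$ is $O(\log r)$. Splitting the integral (\ref{lelong}) at $|\xi|=2r$, we obtain
\[
\log|A(\zeta)|\le\re\ell_r(\zeta)+Cr,\quad |\zeta|\le r .
\]
In particular, $A$ has order at most one. Also $|A(0)|=1$ and $\nabla A(0)=0$.

For $f(\lambda)=A(\lambda\theta)e^{-\lambda\ell_r(\theta)}$, the differentiated Poisson--Jensen formula reads
\[
-\ell_r(\theta)=\frac1{\pi r}\int_0^{2\pi}\log|f(re^{is})|e^{-is}ds-\sum_{|\lambda_n|<r}\Big(\frac1{\lambda_n}-\frac{\bar\lambda_n}{r^2}\Big).
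\]
On $|\lambda|=r$, the function $\log|f|$ is at most $Cr$ and has non-negative mean. So its $L^1$ norm is $O(r)$. The sum has $O(r)$ terms. This proves (i).

By Hadamard's theorem, for $k\ge2$ the sum $s_k(\zeta)=\sum_n\lambda_n(\zeta)^{-k}$ is $-k$ times the homogeneous Taylor term of $\log A$ of degree $k$. By Kronecker's theorem, the rank of the Hankel matrix $(s_{i+j+2}(\zeta))_{i,j\ge0}$ is the number of distinct $\lambda_n(\zeta)$. The minors of this matrix are homogeneous polynomials in two variables. In case (ii), the rank has a common finite bound on infinitely many lines, and hence on all lines.

Let $m$ be the maximal rank. Let $Q(\zeta)$ be the determinant with rows $(s_{i+2},\dots,s_{i+m+2})$, $0\le i<m$, and $(1,\dots,1)$. The first $m$ rows are linear combinations of the vectors $(1,\lambda_n^{-1},\dots,\lambda_n^{-m})$. If $\zeta\in D$, then some $\lambda_n$ equals $1$, so $Q(\zeta)=0$. If $\zeta\notin D$ and the rank is $m$, then $Q(\zeta)\ne0$, by Vandermonde's formula. Thus $D$ is contained in an algebraic curve. Irreducible algebraic curves are irreducible as analytic sets, so (ii) follows. Lemma 2 is proved.

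\subsection{Proof of Theorem 1}

Let $F=\hat u$. Multiplication of $a$ by $e^{ip_0x}$ translates $F$, so in the proof of (i) we may assume that $F(0)\ne0$. Fix $\omega$ from (T). For real $p$ we write $t=|p|$. A statement holds \emph{for far $p$} if it holds on some set $\{t>T,\ |p/t-\omega|<1/T\}$. In Steps 1 and 2, $o(1)$ refers to $t\to\infty$, $p/t\to\omega$.

We apply (\ref{sp}) to the amplitude $ae^{i\zeta x}$, where $\zeta\in\C^2$, $|\zeta|\le C\log t$, and $C$ is fixed. Its $C^k$ norms are $O(t^{C'})$, with $C'$ independent of $k$. Its derivatives at $x_j$ are $e^{i\zeta x_j}$ times polynomials in $\zeta$. Taking $N$ large, we obtain, uniformly in such $\zeta$,
\begin{equation}\label{log}
F(p+\zeta)=\sum_j\big(c_{j,0}(\omega)+o(1)\big)\,t^{-m_j}e^{i(p+\zeta)x_j},\qquad x_j=x_j(p/t),\quad c_{j,0}(\omega)\ne0 .
\end{equation}
For $\im\zeta=\eta\log t$, the $j$-th term has size $t^{-(m_j+\eta x_j)}$.

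\medskip
\textit{Step 1: a distinguished component.} Let $J(\eta_0)=\{x_1,x_2,x_3\}$ be as in (T2). For far $p$, define $\eta(p)$ by requiring that $m_j+\eta(p)x_j(p/t)$ be the same for $j=1,2,3$. Then $\eta(p)=\eta_0+o(1)$. Put $z(p)=p+i\eta(p)\log t$. By (\ref{log}), locally uniformly in $\zeta$,
\begin{equation}\label{tri}
t^{m_1+\eta(p)x_1}F(z(p)+\zeta)=\sum_{j=1}^3c_{j,0}(\omega)e^{ipx_j}e^{i\zeta x_j}+o(1).
\end{equation}

The limits of the right-hand side along subsequences form a compact family of trinomials. After an affine change of variables, the zero set of each of them is $\{e^{s_1}+e^{s_2}=1\}$, and the gradient does not vanish on it. This set is connected. Indeed, it is a covering of $\C\setminus\{0,1\}$ under the map $e^{s_1}$, and loops around $0$ and $1$ generate its group of deck transformations $(2\pi i\mathbb Z)^2$. By the implicit function theorem, a compact path in this set persists under small holomorphic perturbations of the trinomial.

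Arguing by subsequences, we conclude the following for each $\rho>0$ and far $p$. All zeros of $F$ in the ball of radius $\rho$ about $z(p)$ lie on one irreducible component of $\{F=0\}$, and $\nabla F\ne0$ at these zeros. For large $\rho$, the ball of radius $\rho/2$ contains a zero. Hence the component is locally constant in $p$, and so it depends neither on $p$ nor on $\rho$.

We denote this component by $W_+$. It has multiplicity one. Write $F=A_+B_+$, where the factors are entire and $\operatorname{div}A_+=W_+$. Then, for each $\rho$,
\begin{equation}\label{free}
B_+(z(p)+\zeta)\ne0\quad\text{for }|\zeta|<\rho\text{ and far }p .
\end{equation}

\medskip
\textit{Step 2: the other factor has no zeros at logarithmic distance.} Let $\mathcal U$ be the open set of all $\eta\in\R^2$ such that
\[
B_+(p+i\eta'\log t)\ne0\quad\text{for far $p$ and all $\eta'$ in a fixed neighbourhood of }\eta .
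\]
We show that $\mathcal U=\R^2$.

A real shift of $p$ by $O(\log t)$ changes $p/t$ and $\log t$ by $O(t^{-1}\log t)$. Therefore, if $\mathcal U$ contains two segments with a common end $\eta$, then Lemma 1 applies to $B_+(p+(i\eta+\zeta)\log t)$ for far $p$. Since the segments can be slightly prolonged, $\mathcal U$ contains the triangle that they span. Thus the connected components of $\mathcal U$ are convex.

Let $D_j=\{\eta: J(\eta)=\{x_j\}\}$. These sets are open and convex, and their union is dense. The set $D_j$ is non-empty exactly when $x_j$ is a vertex of a cell. On $D_j$ one term of (\ref{log}) dominates, so $D_j\subset\mathcal U$.

Choose small linearly independent vectors $v_1,v_2$ such that $\eta_0+v_j\in D_j$, $j=1,2$. Then $v_j(x_k-x_j)>0$ for $k\le3$, $k\ne j$. Consider the points
\[
z(p)+x+isv_j,\qquad x\in\R^2,\quad|x|\le C\log t,\quad0\le s\le\log t .
\]
If $s$ exceeds a large constant, then the $j$-th term of (\ref{log}) dominates, and $F\neq0$. For bounded $s$ we use (\ref{free}) and the relation $z(p+x)=z(p)+x+o(1)$. So $B_+\ne0$ at all these points, for far $p$. By Lemma 1, $\mathcal U$ contains the open triangle with vertices $\eta_0$, $\eta_0+v_1$, $\eta_0+v_2$. Hence $D_1$ and $D_2$ lie in one component $\mathcal U_0$ of $\mathcal U$.

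Now let $\ch J(\eta)$ be a cell with vertices $x_i,x_j,x_k$, and suppose that $D_i,D_j\subset\mathcal U_0$. Near $\eta$, the sets $D_i,D_j,D_k$ are three sectors with angles less than $\pi$ and total angle $2\pi$. So $\ch(D_i\cup D_j)$ meets $D_k$, and $D_k\subset\mathcal U_0$. Any two cells are joined by a chain of cells with common edges. By (T2), all $D_j$ lie in $\mathcal U_0$. Being convex and dense, $\mathcal U_0$ equals $\R^2$.

\medskip
\textit{Step 3: zeros on lines.} Let $\theta$ be a real unit vector near $\omega$. Let $h$ be the minimum of $\theta x$ on $\overline\Omega$. By (T1), it is attained only at one marked point $x_j$. For small $s>0$, the integral of $u$ over the line $\theta x=h+s$ equals $s^{m_j-1}b(s)$, where $b$ is smooth and $b(0)\ne0$. Using a cutoff, we get for $\im\lambda\ge0$, $|\lambda|\to\infty$,
\[
e^{-i\lambda h}F(\lambda\theta)=(c+o(1))\lambda^{-m_j}+O(e^{-d\im\lambda}),\qquad c\ne0,
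\]
where $d>0$ is independent of $\theta$. The lower half-plane is similar. Hence all but finitely many zeros of $F(\lambda\theta)$ satisfy $|\im\lambda|\le C\log|\lambda|$, with $C$ independent of $\theta$.

By Step 2, there is an arc $I$ about $\omega$ such that, for $\theta\in I$, the function $B_+(\lambda\theta)$ has finitely many zeros with $\re\lambda\ge0$. The direction $-\omega$ has the same marked points. It gives a component $W_-$ and a factorization $F=A_-B_-$ such that, after shrinking $I$, the function $B_-(\lambda\theta)$ has finitely many zeros with $\re\lambda\le0$.

\medskip
\textit{Step 4: $W_+=W_-$.} Otherwise $A_+$ divides $B_-$. Then, up to finitely many, the zeros $\lambda_n$ of $A_+(\lambda\theta)$ are the zeros of $F(\lambda\theta)$ with $\re\lambda>0$. By (b) and Step 3,
\[
\sum_{|\lambda_n|<r}\lambda_n^{-1}=\Big(\frac{w(\theta)}{2\pi}+o(1)\Big)\log r,\quad\theta\in I,
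\]
where $w(\theta)$ is the width of $\Omega$ in the direction $\theta$. By Lemma 2(i), $w$ is a pointwise limit of linear forms on $I$. So $w+w''=0$ on $I$, with derivatives taken in the polar angle. However, $w+w''$ is the sum of the radii of curvature at the two extreme points, a corner contributing zero. This sum is positive by (T1), which is a contradiction.

Thus the divisor $\operatorname{div}F-W_+$ meets each line $\C\theta$, $\theta\in I$, in a finite set. By Lemma 2(ii), it is the divisor of a polynomial $P$. This proves (i).

\medskip
\textit{Step 5: proof of (ii).} Let $G=\hat v$ and $|G|=|F|$ on $\R^2$. Then $GG^*=FF^*$ on $\C^2$. Replacing $v$ by $\overline{v(-x)}$ if necessary, we may assume that $G=Q\Psi$ with $Q$ entire. Then $QQ^*=PP^*$. Hence $Q=Q_0e^\ell$, where $Q_0$ is a polynomial and $\ell$ is entire with $\ell(0)=0$.

By Hadamard's theorem on lines through $0$, the function $\ell$ is linear. Since $e^{\ell+\ell^*}$ is rational, $\ell(\zeta)=iy\zeta$ with $y\in\R^2$. Write $Q_0/P=Q_1/P_1$ in lowest terms. The identity $Q_1Q_1^*=P_1P_1^*$ gives $Q_1=e^{i\alpha}P_1^*$. Therefore,
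\begin{equation}\label{flip}
\hat v=e^{i\alpha+iyp}\,\frac{P_1^*}{P_1}\,\hat u,\qquad P_1\text{ divides }P .
\end{equation}
We take $L=P_1(i\nabla)$ and $\hat\psi=\hat u/P_1$, using (a). The converse holds because $|P_1^*|=|P_1|$ on $\R^2$.

Theorem 1 is proved.

\subsection{Proof of Proposition 1}

Suppose that there are tangency points, that they are collinear, and that no segment joining two of them is parallel to a segment joining two corners. Then $J(0)$ is the set of tangency points and gives no cell. For $\eta\ne0$, the tangency points in $J(\eta)$ lie on a line orthogonal to $\eta$, and the corners in $J(\eta)$ lie on a parallel line. So $J(\eta)$ cannot contain two points of each kind, and all cells are triangles.

(A) There is an arc of regular directions with one or two tangency points, and (T1) holds on it. If $\Omega$ has only one corner, then its tangent turns by more than $\pi$ along its only side, and we choose an arc with two tangency points. In all cases there are at least three marked points. They are extreme points of $\overline\Omega$, so no three are collinear.

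If there are two tangency points $x_\pm$, then $\omega(x_+-x_-)\ne0$, while the derivative of $x_+-x_-$ in the polar angle is non-zero and orthogonal to $\omega$. Thus the direction of $x_+-x_-$ is not constant, and we can avoid the directions of segments joining corners. This gives (T2).

(B) Choose a regular $\omega$ such that $R\omega$ is an interior point of a side. All tangency points lie on $\R\omega$, and $R\omega$ is the only maximum point of $\omega x$. After excluding finitely many $\omega$, the minimum point is also unique, $\omega$ is not parallel to a segment joining two corners, and no tangency point lies on the given chord. So (T1) holds, and all cells are triangles.

The chord is an edge of $\ch\{x_j\}$ with exactly two marked points. For the cell adjacent to it, $J(\eta)$ consists of these two corners and one tangency point.

Proposition 1 is proved.

\subsection{Proof of Theorem 2}

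(i) By (\ref{flip}), after replacing $v$ by an associated function, we have $\hat v=r\hat u$, where $r=P_1^*/P_1$ and $v$ is a field on an aperture $\Omega'$. We expand $r$ at infinity as $r_0+r_1+\cdots$, where $r_n$ is rational and homogeneous of degree $-n$. Here $|r_0|=1$ on $\R^2$.

Let $x(\theta)$ and $x'(\theta)$ be marked points of $\Omega$ or $\Omega'$. The derivative of $\theta(x-x')$ in the polar angle is $\theta^\perp(x-x')$. So the zeros of $\theta(x-x')$ at which $x\ne x'$ are simple. Hence, for all $\theta$ outside a countable set, distinct marked points have distinct values $\theta x$.

For such $\theta$, we compare the expansions (\ref{sp}) of $\hat v$ and $r\hat u$. Each marked point $x_j$ of $\Omega$ is a marked point of $\Omega'$. It is of the same kind, because the exponents are integers at corners and half-integers at tangency points. The coefficients $c'_{j,n}$ for $v$ satisfy
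\begin{equation}\label{coef}
c'_{j,n}=r_0c_{j,n}+r_1c_{j,n-1}+\dots+r_nc_{j,0}.
\end{equation}

Take $n=0$ at a corner. Formula (\ref{corner}) and $|r_0|=1$ show that $\Omega$ and $\Omega'$ have the same tangent lines there, and that $r_0$ is constant.

Suppose that $r$ is not constant, and let $n\ge1$ be the first index with $r_n\not\equiv0$. By (\ref{coef}),
\[
r_n=(c'_{j,n}-r_0c_{j,n})/c_{j,0}\quad\text{for all }j .
\]
Since $r_n$ has negative degree, it has a line of poles. The formula at the corners shows that this line is $ep=0$, where $e$ is tangent to a side at every corner. The formula at the tangency points shows that $r_n$ is bounded on the unit normals of each curved side. So no curved side, ends included, has a tangent parallel to $e$. Thus $\Omega$ is trapezoidal, contrary to the assumption. Hence $r$ is constant, and (i) follows.

(ii) Let $\Omega$ be neither centrally symmetric nor trapezoidal. By (i), $v$ has one of the forms (\ref{ass}). Comparing the sets of discontinuity, we get $\partial\Omega+y\subset\partial\Omega$ or $y-\partial\Omega\subset\partial\Omega$, respectively. The first inclusion gives $y=0$. The second implies central symmetry. So (\ref{impl}) holds.

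If $\Omega=y-\Omega$, then (\ref{impl}) fails for $u=e^{x_1}\chi_\Omega$ and $v(x)=u(y-x)$.

Let $\Omega$ be trapezoidal, with $e=(1,0)$. Its non-horizontal sides are pairwise disjoint and transversal to $e$. Choose a smooth real function $b$ that vanishes on these sides and satisfies $\partial_1b\ne0$ at all of its zeros on $\partial\Omega$. For $\psi=b\chi_\Omega$ we have $\partial_1\psi=(\partial_1b)\chi_\Omega$. Let $L=\partial_1+1+i$. Then $L\psi$ and $L^*\psi$ are sharp fields on $\Omega$. The ratio of their Fourier transforms is unimodular and not constant. So (\ref{impl}) fails.

Theorem 2 is proved.

\subsection{Proof of Theorem 3}

By Theorem 1, it suffices to show that $F=\hat u$ cannot vanish on a branch at infinity of an algebraic curve. Suppose that it does. On this branch $\zeta=\tau\zeta^0+o(\tau)$, where $\zeta^0\ne0$ and $\tau\to\infty$ with arbitrary argument.

Let $x^*$ be a vertex of $\ch\overline\Omega$. It is a corner of $\Omega$ with a convex tangent sector $S$. There is an open cone $\Gamma$ such that $\eta(x-x^*)\ge c_\eta|x-x^*|$ on $\overline\Omega$, with $c_\eta>0$, for each $\eta\in\Gamma$.

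\medskip
\textit{Case 1: $\zeta^0$ is not a multiple of a real vector.} Multiplying $\zeta^0$ by a complex number, we arrange that $\im\zeta^0\in\Gamma$. We substitute $x=x^*+x'/\tau$ and let $\tau\to+\infty$. By dominated convergence,
\begin{equation}\label{blow}
(2\pi\tau)^2e^{-i\zeta x^*}F(\zeta)\to a(x^*)\int_Se^{i\zeta^0x'}dx'\ne0 ,
\end{equation}
which is a contradiction.

\medskip
Otherwise, we choose coordinates in which $\zeta^0=(0,1)$ and the origin is the only minimum point of $x_2$ on $\overline\Omega$. If the origin is a corner with no horizontal tangent, then (\ref{blow}) applies there, with $\zeta^0=(0,i)$. So we may assume that the origin lies on a curved side, with horizontal tangent and curvature $k>0$. The Puiseux expansion of the branch leaves two cases.

\medskip
\textit{Case 2: $\zeta_1=O(|\zeta_2|^{1/2})$.} For $\zeta_2=it$, $t\to+\infty$, the ratio $\zeta_1/\sqrt t$ has a limit $\gamma$. After one turn of $\zeta_2$ around infinity, the limit is $-\gamma$. We substitute $x=(s/\sqrt t,s'/t)$ and use that $x_2\ge cx_1^2$ on $\overline\Omega$. This gives
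\[
(2\pi)^2t^{3/2}F(\zeta)\to a(0)\int e^{\pm i\gamma s-ks^2/2}ds .
\]
The integral is over $\R$, or over a half-line if the origin is a corner. In both situations, the sum of the two integrals is a non-zero multiple of $e^{-\gamma^2/2k}$. This is a contradiction.

\medskip
\textit{Case 3: $\zeta_1\sim\gamma\zeta_2^\kappa$, where $\gamma\ne0$ and $1/2<\kappa<1$.} We return to the vertex $x^*$. The numbers $\im(\gamma e^{i\pi n\kappa})$, $n\in\mathbb Z$, take both signs. So we can choose $n$ and $\eta\in\Gamma$ with $\eta_1=\im(\gamma e^{i\pi n\kappa})$. On the branch, take $\zeta_2=e^{i\pi n}t+i\eta_2t^\kappa$, with argument tending to $\pi n$. Then $\im\zeta=(\eta+o(1))t^\kappa$, and
\[
|e^{i\zeta(x-x^*)}|\le e^{-ct^\kappa|x-x^*|}\quad\text{on }\overline\Omega .
\]
Two integrations by parts in $x_2$ give
\[
(2\pi)^2i\zeta_2e^{-i\zeta x^*}F(\zeta)=-\int_{\partial\Omega}\Big(a-\frac{\partial_2a}{i\zeta_2}\Big)e^{i\zeta(x-x^*)}dx_1+O(t^{-2}).
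\]

Up to exponentially small terms, only the two sides at $x^*$ contribute. Let $e$ and $e'$ be their unit tangents pointing away from $x^*$. The integral along the first side, oriented away from $x^*$, equals $(ia(x^*)e_1+o(1))/(\zeta e)$, where $e_1$ is the first coordinate of $e$. For non-horizontal $e$, this follows by integration by parts. For horizontal $e$, it follows by rescaling the arc length by $t^{-\kappa}$, since $t^{1-2\kappa}\to0$. The second side is similar and enters with the opposite sign. Finally,
\[
\frac{e_1}{\zeta e}-\frac{e_1'}{\zeta e'}=\frac{\zeta_2\det(e,e')}{(\zeta e)(\zeta e')} .
\]
The modulus of this expression is comparable with $\max(|\zeta e|^{-1},|\zeta e'|^{-1})$, because at least one of $e,e'$ is not horizontal. So $F(\zeta)\ne0$ for large $t$, which is a contradiction.

Theorem 3 is proved.

\subsection{Proof of Theorem 4}

We look for $\beta>0$, a domain $\Omega$ and a real $\psi\in C^2(\overline\Omega)$, with $\beta\psi^2$ small, such that
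\begin{equation}\label{od}
\Delta\psi=N(\psi):=\frac{\sqrt{1-\beta\psi^2}-\psi}{1+\beta}\ \text{ in }\Omega,\qquad\psi=|\nabla\psi|=0\ \text{ on }\partial\Omega .
\end{equation}
Extend $\psi$ by zero, and let $L=(1+\beta)\Delta+1+i\sqrt\beta$. Then, on all of $\R^2$,
\begin{equation}\label{pair}
L\psi=e^{i\varphi}\chi_\Omega,\qquad L^*\psi=e^{-i\varphi}\chi_\Omega,\qquad\varphi=\arcsin(\sqrt\beta\,\psi).
\end{equation}
These two functions have the same Fourier modulus. Since $N(0)\ne0$, the phase $\varphi$ is not constant.

We obtain asymmetric solutions of (\ref{od}) by bifurcation from radial ones. Below, $J_n$ and $Y_n$ are the Bessel functions, and $j_l$ is the first positive zero of $J_l$.

\medskip
\textit{Step 1: the order of symmetry.} We show that there are a constant $C_0$, arbitrarily large odd $l$, and numbers $R_0$ such that
\begin{equation}\label{near}
J_1(R_0)=0,\qquad J_0(R_0)>0,\qquad0<j_l-R_0\le C_0R_0^{-2/3}.
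\end{equation}
By \cite{DLMF}, Section 10.21, the first two conditions hold at points $2\pi n+\pi/4+O(1/n)$, and
\[
j_l=l+c_1l^{1/3}+c_2l^{-1/3}+O(l^{-1}),\qquad c_1>0 .
\]

The continued fraction of $1/\pi$ gives arbitrarily large coprime $m,q$ with $0<\pi m/q-1<\pi q^{-2}$. Let
\[
g(s)=(1-\pi m/q)s+c_1s^{1/3}+c_2s^{-1/3},\quad\text{so that}\quad j_l=\pi ml/q+g(l)+O(l^{-1}).
\]
The function $g$ has a critical point $s_*\ge cq^3$, and $-g''\asymp s_*^{-5/3}$ on $[s_*,2s_*]$. Consider the interval $[s_*,s_*+Cs_*^{5/6}q^{-1/2}]$, with $C$ large. On it, $g$ decreases by more than $6\pi/q$. A step of length $2q$ in this interval changes $g$ by $O(q^{1/2}s_*^{-5/6})=O(s_*^{-2/3})=o(1/q)$.

For odd $l$, the number $\pi ml/q$ modulo $2\pi$ depends only on $l$ modulo $2q$. It takes $q$ equally spaced values. Choose the odd residue class so that $\pi ml/q+g(s)=\pi/4$ modulo $2\pi$ for a value $g(s)$ in the middle third of the range of $g$ on our interval. Then some $l\asymp s_*$ in this class satisfies
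\[
\pi ml/q+g(l)-\pi/4\in[s_*^{-2/3},C's_*^{-2/3}]\pmod{2\pi}.
\]
This proves (\ref{near}).

\medskip
\textit{Step 2: radial solutions.} Let $\psi_*=(1+\beta)^{-1/2}$. Then
\[
N(\psi_*)=0,\qquad N'(\psi_*)=-1,\qquad N''(\psi)=-\frac\beta{1+\beta}(1-\beta\psi^2)^{-3/2}.
\]
Put $M_0=1/J_0(R_0)\sim(\pi R_0/2)^{1/2}$. We consider
\[
0\le\beta\le\beta_1=KR_0^{-7/6},\qquad M_0/2\le M\le2M_0,\qquad\eps=\beta M/2=O(R_0^{-2/3}).
\]
By (\ref{near}), we can fix $K$, independently of $l$, so that $j_l-R_0\le\eps/4$ when $\beta=\beta_1$. In Steps 2 and 3, all estimates refer to $l\to\infty$ and are uniform in $\beta$ and $M$. Note that $\beta M^2=O(R_0^{-1/6})$.

For $\psi=\psi_*-My(\rho)$, where $\rho=|x|$ and $y(0)=1$, the differential equation in (\ref{od}) becomes
\begin{equation}\label{ode}
\Delta y+y=\eps y^2\big(1+O(\beta+\beta M^2y^2)\big).
\end{equation}
The regular radial solution of $\Delta y+y=f$ with $y(0)=1$ is $J_0+\mathcal Kf$, where
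\[
\mathcal Kf(\rho)=\frac\pi2\int_0^\rho\big(Y_0(\rho)J_0(s)-J_0(\rho)Y_0(s)\big)f(s)s\,ds .
\]

Let $\|y\|=\sup_{\rho\le2R_0}(1+\rho)^{1/2}(|y|+|y'|)$. Then $\|\mathcal Kf\|\le CR_0^{1/2}$ if $|f|\le(1+s)^{-1}$, and $\|\mathcal Kf\|\le C$ if $|f|\le(1+s)^{-2}$. Moreover, the integrals of $sJ_0^3$ and $sY_0J_0^2$ over $(0,\infty)$ converge. Indeed, the integrands equal $s^{-1/2}$ times a sum of first and third harmonics, up to $O(s^{-3/2})$. Hence $\|\mathcal K(J_0^2)\|\le C$. By Sonine's formula (see \cite{Wa}, Section 13.46),
\[
\int_0^\infty J_0(s)^3s\,ds=\frac2{\pi\sqrt3}.
\]

As long as $\|y-J_0\|\le1$, equation (\ref{ode}) gives
\[
\|y-J_0-\eps\mathcal K(J_0^2)\|\le C\eps R_0^{1/2}\|y-J_0\|+C\eps R_0^{-1/6}.
\]
Here $\eps R_0^{1/2}=O(R_0^{-1/6})$. By continuation in $\rho$, the solution exists on $[0,2R_0]$ and satisfies
\begin{equation}\label{yest}
\|y-J_0\|\le C\eps,\qquad\|y-J_0-\eps\mathcal K(J_0^2)\|\le C\eps R_0^{-1/6}.
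\end{equation}
For $|\rho-R_0|\le1$, it follows that $y''<0$ and
\[
y'=-(1+O(\eps))J_1-\eps Y_1/\sqrt3+o(\eps R_0^{-1/2}).
\]
We have $J_1'(R_0)=J_0(R_0)$ and $Y_1(R_0)=-2/(\pi R_0J_0(R_0))\sim-J_0(R_0)$. So $y'$ has exactly one zero $R$ in this interval, and
\begin{equation}\label{R}
R=R_0+(3^{-1/2}+o(1))\eps .
\end{equation}

Let
\begin{equation}\label{V}
V=N'(\psi)+1=2\eps y\big(1+O(\beta+\beta M^2y^2)\big).
\end{equation}
The function $Z=\partial_M(My)$ is the regular radial solution of $\Delta Z=N'(\psi)Z$ with $Z(0)=1$. Thus $Z=J_0+\mathcal K(VZ)$. It follows that $\|Z-J_0\|=O(R_0^{-1/6})$, and
\begin{equation}\label{Z}
Z(R)>0 .
\end{equation}

Since $y'(R)=0$, the derivative of $My(R)$ in $M$ is $Z(R)$. So $My(R)$ increases from $1/2+o(1)$ to $2+o(1)$. It equals $\psi_*$ for a unique $M=M(\beta)$, which is analytic in $\beta$. This gives an analytic family of radial solutions of (\ref{od}) on discs of radius $R=R(\beta)$, for $0\le\beta\le\beta_1$. They satisfy $\beta\psi^2=O(R_0^{-1/6})$.

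\medskip
\textit{Step 3: an eigenvalue changes sign.} Consider $-\Delta+N'(\psi)=-\Delta-1+V$ on the disc of radius $R$, with the Dirichlet condition. On the functions $w(\rho)\cos n\vartheta$, where $\vartheta$ is the polar angle, its kernel is trivial for $n=0$, by (\ref{Z}). It is also trivial for $n\ge2l$, since $l\sim R$ and $V=O(\eps)$. Let $\mu(\beta)$ be the lowest eigenvalue for $n=l$. It is simple and analytic in $\beta$. We claim that
\begin{equation}\label{mu}
\mu(\beta)=j_l^2/R^2-1+o(\eps/R).
\end{equation}

For $0\le s\le1$, let $\mu_s$ be this eigenvalue with $sV$ in place of $V$. Let $w$ be the radial part of its eigenfunction, normalized in $L^2(\rho\,d\rho)$. Then
\[
\mu_0=j_l^2/R^2-1,\qquad d\mu_s/ds=\int_0^RVw^2\rho\,d\rho .
\]
The quantities $\mu_s$, $V$ and $l^2/R^2-1$ are all $O(R^{-2/3})$. So the energy identity gives
\[
\int_0^R\big(w'^2+l^2(\rho^{-2}-R^{-2})w^2\big)\rho\,d\rho=O(R^{-2/3}).
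\]
Since $\Delta(w^2)=2w'^2+2(l^2\rho^{-2}-1+sV-\mu_s)w^2$, we obtain
\[
\int_0^R|\Delta(w^2)|\rho\,d\rho=O(R^{-2/3}).
\]

For $\rho\le3R/4$, we have $l^2\rho^{-2}-1+sV-\mu_s\ge l^2/(4\rho^2)$. The maximum principle gives $|w|\le C(4\rho/3R)^{l/2}$ there. Using the equation for $w$, we see that $w^2$ and $\Delta(w^2)$ are $O(e^{-cl})$ for $\rho\le R/2$.

For $\rho\ge R/2$, we have $y=O(R^{-1/2})$. So $V=-2\eps\Delta y+O(\eps^2/R)$ there, by (\ref{ode}) and (\ref{V}). We integrate by parts twice, using $w(R)=0$, and get
\[
\int_0^RVw^2\rho\,d\rho=-2\eps\int_0^Ry\,\Delta(w^2)\rho\,d\rho+O(\eps^2/R+\eps e^{-cl})=O(\eps R^{-7/6}).
\]
This proves (\ref{mu}).

By (\ref{near}), $\mu(0)>0$. For $\beta=\beta_1$, formula (\ref{R}) gives $j_l-R\le-\eps/4$, so $\mu(\beta_1)<0$. We now fix a large $l$ and a point $\beta_0\in(0,\beta_1)$ at which $\mu$ changes sign.

\medskip
\textit{Step 4: bifurcation.} Let $\Phi$ be a conformal map of the unit disc onto $\Omega$. In terms of $U=\psi\circ\Phi$ and the harmonic function $h=\log|\Phi'|^2$, problem (\ref{od}) reads
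\[
\mathcal G(\beta,U,h):=\Delta U-e^hN(U)=0,\qquad U=\partial_rU=0\ \text{ for }r=1 .
\]
We use Sobolev spaces of real functions on the unit disc that are even and $2\pi/l$-periodic in $\vartheta$. Let
\[
\mathcal X=(H^5\cap H^2_0)\times\{h\in H^3:\Delta h=0\}.
\]
The map $\mathcal G$ is smooth from $\R\times\mathcal X$ to $H^3$ near the radial solutions $U_\beta(r)=\psi(Rr)$, $h_\beta=2\log R$. Its derivative in $(U,h)$ at these solutions is
\[
T_\beta(\dot U,\dot h)=\Delta\dot U-R^2N'(U_\beta)\dot U-R^2N(U_\beta)\dot h .
\]

The map $(\dot U,\dot h)\mapsto\Delta\dot U-R^2N(0)\dot h$ is an isomorphism $\mathcal X\to H^3$, because $\Delta^2:H^5\cap H_0^2\to H^1$ is an isomorphism. The remaining part of $T_\beta$ is compact. Indeed, $(N(U_\beta)-N(0))\dot h$ vanishes on the circle and has Laplacian in $H^2$, so it lies in $H^4$. Thus $T_\beta$ is a Fredholm operator of index zero. It preserves the angular modes $n=0,l,2l,\dots$.

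In mode $n$, write
\[
\dot h=2(n+1)c\,r^n\cos n\vartheta,\qquad w=\dot U-c\,r^{n+1}U_\beta'(r)\cos n\vartheta .
\]
The differential equation is invariant under the conformal changes $z\mapsto z+\tau z^{n+1}$. Differentiating in $\tau$ at $0$, we find that
\[
T_\beta(\dot U,\dot h)=\Delta w-R^2N'(U_\beta)w .
\]
We have $U'_\beta(1)=0$ and $U_\beta''(1)=R^2N(0)\ne0$. So $(\dot U,c)\mapsto w$ is a bijection onto the functions of mode $n$ in $H^5$ that vanish on the circle. Moreover, $c\ne0$ exactly when $\partial_rw\not\equiv0$ on the circle.

Let $w_\beta$ be the eigenfunction for $\mu(\beta)$, rescaled to the unit disc. Let $\xi_\beta\in\mathcal X$ correspond to it. Then $c\ne0$ for $\xi_\beta$, and $T_\beta\xi_\beta=-R^2\mu(\beta)w_\beta$. By Step 3, the kernel of $T_{\beta_0}$ is spanned by $\xi_{\beta_0}$. The range of $T_{\beta_0}$ is $L^2$-orthogonal to $w_{\beta_0}$, so $w_{\beta_0}$ spans a complement of it.

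Let $\xi$ lie in a fixed closed complement of the kernel, and let $\sigma\in\R$. Consider the equation
\[
\tau^{-1}\mathcal G\big(\beta,(U_\beta,h_\beta)+\tau(\xi_\beta+\xi)\big)=\sigma w_\beta ,
\]
whose left-hand side extends smoothly to $\tau=0$. By the implicit function theorem, it has a unique small solution $\xi(\beta,\tau)$, $\sigma(\beta,\tau)$ near $(\beta_0,0)$, and this solution is continuous. By uniqueness, $\xi(\beta,0)=0$ and $\sigma(\beta,0)=-R^2\mu(\beta)$.

Since $\mu$ changes sign at $\beta_0$, the function $\sigma$ vanishes at points $(\beta,\tau)$ with $\tau\ne0$ that are arbitrarily close to $(\beta_0,0)$. These points give solutions of $\mathcal G=0$ in which $h$ has a non-zero coefficient at $r^l\cos l\vartheta$.

\medskip
\textit{Step 5: the domain.} For such a solution, let $\Phi$ be holomorphic with $|\Phi'|^2=e^h$, $\Phi(0)=0$ and $\Phi'(0)>0$. Since $H^3\subset C^1$, the map $\Phi$ is arbitrarily close to $Rz$ in $C^2$ on the closed disc. So $\Phi$ is univalent, and its image $\Omega$ has positive boundary curvature. The function $\psi=U\circ\Phi^{-1}$ solves (\ref{od}).

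We use the theorem of Kinderlehrer and Nirenberg \cite{KN}. It states that if $\psi\in C^2(\overline\Omega)$ solves $\Delta\psi=N(\psi)$ with zero Cauchy data on a $C^1$ boundary, where $N$ is analytic and $N(0)\ne0$, then the boundary is analytic. By elliptic regularity, $\psi$ and $\varphi$ are then analytic on $\overline\Omega$.

The domain $\Omega$ is invariant under rotation by $2\pi/l$, so its centroid is $0$. If $\Omega$ were centrally symmetric, then $\Phi$ would be odd and $h(-z)=h(z)$. This is impossible, because $h$ contains the odd mode $l$.

Hence the two functions in (\ref{pair}) are not related by the second formula in (\ref{ass}). They are not related by the first one, because $\varphi$ is not constant. Finally, $|\varphi|=O(R_0^{-1/12})$, which is less than $\delta$ for large $l$. Dilation by $1/R$ gives the required domain.

Theorem 4 is proved.

\end{document}
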